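\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[The Price of Global Features]{The Price of Global Features: Disclosure Prevention under Unknown Product Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
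Pointwise maximal leakage (PML) allows a mechanism to disclose the low-entropy, \emph{global} features of a database while hiding its high-entropy, \emph{local} features. This paper studies what the separation costs when we know only that the entries are independent. We require the leakage about the entire database to be at most $\epsilon$, except with probability $\delta$, under every product prior. For fixed $\epsilon\le1$ and every statistical task, we prove that this requirement is equivalent to a prior-free bound on the Euclidean norm of the individuals' privacy losses, up to constant-factor losses and an extra error probability $O(\delta)$. We then show that a feature of $n$ entries with min-entropy $H$ has the \emph{price} $\max\{1/\log(1/H),1/n\}$, and that prices add. Given $O(n)$ i.i.d.\ entries, one mechanism discloses the typical values of arbitrary, adaptively chosen features of small total price $\Gamma$ with $\delta=O(\sqrt\Gamma/\epsilon)$. Conversely, take any nontrivial scalar questions about separate columns of a database, and compute $\Gamma$ from their best non-private estimators on a constant factor more data. Every mechanism answering them has $\delta=\Omega(\min\{1,\sqrt\Gamma\})$ if $\epsilon\le1$, and $\epsilon+2=\Omega(\Gamma)$ if $\delta\le1/2$. For fixed $\delta$, the last bound is attained for yes/no questions whose individual prices are below a constant.
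\end{abstract}

\maketitle

\section{Introduction}

Privacy guarantees for statistical databases come in two broad kinds. \emph{Differential privacy} \citep{dmns} compares the behavior of a mechanism on databases that differ in one entry, and needs no assumption on how the database was generated. An \emph{inferential} guarantee compares what an adversary knows after a release with what she knew before it. The second kind is closer to the everyday meaning of disclosure. However, it was long regarded as incompatible with utility, owing to the impossibility result of \citet{dn} and the no-free-lunch theorem of \citet{km}.

\citet{rethinking} proposed a way out, which they call the \emph{local/global dichotomy}. A feature of the database with small min-entropy describes the population and may be disclosed. A feature with large min-entropy describes the particular sample and must be hidden. They show that bounding the \emph{pointwise maximal leakage} (PML) by $\epsilon$ hides every feature of entropy above $\epsilon$. When the prior is known, global features are indeed almost free to disclose. If they have entropies $H_1,\dots,H_k$ with $\sum_jH_j\le\frac12$, then all of them take their typical values with probability at least $1-\sum_jH_j$, and announcing this outcome leaks at most $2\sum_jH_j$.

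Yet a curator who knows the prior has nothing left to learn about the population. For this reason, \citet{rethinking} suggest imposing the guarantee under a set of priors, such as all product priors when the entries are independent. They also prove that a PML bound on the whole database, valid for all outcomes and all product priors, is the same as \emph{free-lunch privacy}, under which no two databases can be told apart reliably. Hence, the bound must be allowed to fail with some probability $\delta$. This leaves a basic question about the dichotomy open: which features can be disclosed when the prior is unknown, and at what values of $\epsilon$ and $\delta$?

\subsection{Overview and Contributions}

We show that entropy remains the right criterion, but on a very different scale. With a known prior, a feature of entropy $H$ costs about $H$. With an unknown product prior it costs $1/\log(1/H)$, and never less than order $1/n$ for a database of size $n$. Above this floor, a family of features is governed by the total price
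\[
  \Gamma=\sum_j\frac1{\log(1/H_j)} .
\]
When $\Gamma$ is small and $\epsilon\le1$ is fixed, the optimal $\delta$ is of order $\sqrt\Gamma$. When $\Gamma$ is large, $\delta$ is fixed and the features are binary with individual prices below a constant, the optimal $\epsilon$ is of order $\Gamma$. For nontrivial scalar questions about separate columns, these laws hold for each individual family of questions, up to constant factors in the sample size and the accuracy. The value of $\Gamma$ is then read off from the error exponents of ordinary, non-private statistics.

The main tool is a description of PML that does not mention a prior. Differential privacy bounds the largest of the individuals' privacy losses. We find that PML under all product priors amounts to bounding their Euclidean norm. The additivity of prices is then a form of Pythagoras' theorem.

Our contributions are as follows.
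\begin{itemize}
  \item For fixed $\epsilon\le1$, we show that PML under all product priors and \emph{Euclidean stability} can be converted into each other with constant-factor losses and an extra error probability $O(\delta)$ (Theorem~\ref{thm:euclid}). The mechanisms, alphabets and tasks are arbitrary.
  \item We construct an interactive mechanism that accepts arbitrary queries within a budget $\Gamma$. It protects the entire database under every product prior, and under correlated priors at a cost set by their Poincar\'e constant. On i.i.d.\ data, with probability $1-O(\sqrt\Gamma)$, it answers exactly every query that is as global as the analyst claims (Theorem~\ref{thm:curator}).
  \item We determine the optimal price of any family of nontrivial scalar questions about separate columns, in the two regimes above (Theorems~\ref{thm:upper} and~\ref{thm:lower}). No symmetry, convexity or smoothness of the statistical models is assumed.
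  \item For $k$ copies of any nontrivial yes/no question, fixed $\epsilon\le1$ and small $\delta$, we obtain the sample complexity up to a constant factor (Corollary~\ref{cor:copies}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation and Terminology}

The secret is a database $X=(D_1,\dots,D_n)$ whose entries take values in a finite set $\cD$. No constant in this paper depends on $|\cD|$. A \emph{prior} is a distribution $Q$ on $\cD^n$. It is a \emph{product prior} if the entries are independent, though not necessarily identically distributed. We write $\cQ$ for the set of product priors with full support. A \emph{population} is a distribution $P$ from which data are drawn i.i.d. A \emph{feature} is a possibly randomized function of the data.

We identify a mechanism with its densities $p(y\mid x)$ with respect to a $\sigma$-finite measure $dy$, and denote its output by $Y$. We write $p(B\mid x)=\int_Bp(y\mid x)\,dy$ and $p_Q(y)=\sum_xQ(x)\,p(y\mid x)$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$.

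\subsection{Min-entropy and Divergences}

The min-entropy of a discrete random variable $U$ is $H_\infty(U)=-\log\max_u\Prob(U=u)$. Thus, $U$ differs from its most likely value with probability at most $H_\infty(U)$.

For probability densities $a$ and $b$, we use the total variation distance $\TV$, the relative entropy $\KL$, and
\[
  \dH^2(a,b)=\int(\sqrt a-\sqrt b)^2,\qquad \Delta(a,b)=\int\frac{(a-b)^2}{a+b},
\]
with the convention $0/0=0$. They satisfy the standard inequalities
\begin{equation}\label{eq:div}
  \TV\le\dH,\qquad \dH^2\le\Delta\le2\dH^2\le2\KL,\qquad \Delta\le2 .
\end{equation}
We also use the following standard fact. If a distribution $\mu$ on $[g]^n$ has density at most $K$ with respect to the uniform distribution, then its marginals satisfy
\begin{equation}\label{eq:level1}
  \sum_{i=1}^n\sum_{a=1}^g\Big(\mu_i(a)-\frac1g\Big)^2\le\log K .
\end{equation}
Indeed, by Pinsker's inequality the inner sum is at most $2\TV(\mu_i,\mathrm{unif})^2\le\KL(\mu_i\Vert\mathrm{unif})$, and these divergences sum to at most $\KL(\mu\Vert\mathrm{unif})\le\log K$.

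\subsection{Pointwise Maximal Leakage}

\begin{defi}[PML \citep{pml}]
Let $Q$ be a prior with full support. The pointwise maximal leakage from $X$ to an outcome $y$ with $p_Q(y)>0$ is
\[
  \ell_Q(X\to y)=\log\frac{\max_xp(y\mid x)}{p_Q(y)} .
\]
A mechanism satisfies \emph{$(\epsilon,\delta)$-PML under $Q$} if $\Prob(\ell_Q(X\to Y)>\epsilon)\le\delta$ when $X\sim Q$. It satisfies \emph{$(\epsilon,\delta,\cQ)$-PML} if this holds for every $Q\in\cQ$.
\end{defi}

\citet{rethinking} show that every feature $U$ of $X$ obeys
\[
  H_\infty(U\mid Y=y)\ge H_\infty(U)-\ell_Q(X\to y).
\]
Therefore, outside a single event of probability at most $\delta$, no feature of the database loses more than $\epsilon$ of its entropy. In particular, no feature of entropy above $\epsilon$ is disclosed.

\subsection{Euclidean Stability}

The next definition involves no prior.

\begin{defi}[Euclidean stability]\label{def:stable}
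A mechanism $p$ on $n$ entries is \emph{$\sigma$-stable} if there are mechanisms $p_1,\dots,p_n$, where $p_i$ does not depend on the $i$-th entry, such that
\[
  \int\Big(\sum_{i=1}^n\big(p(y\mid x)-p_i(y\mid x)\big)^2\Big)^{1/2}dy\le\sigma\qquad\text{for all }x\in\cD^n .
\]
We call $p_1,\dots,p_n$ the \emph{comparison mechanisms}.
\end{defi}

When the densities are positive, we may regard $\lambda_i=1-p_i(Y\mid x)/p(Y\mid x)$ as the privacy loss of individual $i$. The condition then reads $\E\Vert\lambda\Vert_2\le\sigma$. An $\epsilon_0$-differentially private mechanism has $|\lambda_i|\le e^{\epsilon_0}-1$, so it is $\sqrt n\,(e^{\epsilon_0}-1)$-stable. The Euclidean norm can be far smaller than this when, on each database, the output is sensitive to only a few entries.

\section{Inferential Privacy Without a Prior}\label{sec:euclid}

In this section we prove that $(\epsilon,\delta,\cQ)$-PML and Euclidean stability are two forms of the same constraint. The proofs are given in Appendix~\ref{app:euclid}.

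Each direction modifies the mechanism slightly. To pass from stability to PML, we append one number to the output.

\begin{defi}[Flattening]
The \emph{flattening} of $p$ draws $Y$ from $p(\cdot\mid x)$, draws $T$ uniformly from the interval $(0,p(Y\mid x))$, and outputs $(Y,T)$.
\end{defi}

Flattening costs no utility, and the adversary loses nothing by seeing $T$. It can nevertheless improve the tail of the leakage, because $(\epsilon,\delta)$-PML is not closed under post-processing \citep{pml,envelopes}. Our positive results are stated for an adversary who sees both $Y$ and $T$. Our negative results apply to all mechanisms.

\begin{lem}\label{lem:flat}
Let $Q$ have full support and let $X,X'\sim Q$ be independent. The leakage $\ell=\ell_Q(X\to(Y,T))$ of the flattening of $p$ satisfies, for all $\epsilon>0$,
\[
  \Prob(\ell>\epsilon)\le\frac{\E\,\TV\big(p(\cdot\mid X),p(\cdot\mid X')\big)}{1-e^{-\epsilon}},\qquad\qquad \E\,\ell\le2I(X;Y)+2 .
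\]
\end{lem}

To pass from PML to stability, we subsample. Given a mechanism $p$ on $n$ entries, let $\bar p$ be the mechanism on $8n$ entries that splits its input into $n$ consecutive groups of eight, picks one entry from each group uniformly and independently, and runs $p$ on the result. On i.i.d.\ data, $\bar p$ and $p$ have the same output distribution.

\begin{thm}[PML as a Euclidean constraint]\label{thm:euclid}
Let $p$ be a mechanism on $n$ entries.
\begin{enumerate}
  \item If $p$ is $\sigma$-stable, then its flattening satisfies $(\epsilon,5\sigma/\epsilon,\cQ)$-PML for all $\epsilon\in(0,1]$.
  \item If $p$ satisfies $(\epsilon,\delta,\cQ)$-PML with $\epsilon\le1$ and $\delta\le\frac1{100}$, then there is a $30\delta$-stable mechanism $p'$ on $8n$ entries such that, for all databases $z$ and events $B$,
  \[
    p'(B\mid z)\le e^\epsilon\,\bar p(B\mid z)+5\delta .
  \]
  \item If $p$ satisfies $(\epsilon,\delta,\cQ)$-PML with any $\epsilon\ge0$ and $\delta\le\frac12$, then there is a $7\sqrt{\epsilon+2}$-stable mechanism $p'$ on $8n$ entries such that $p'(B\mid z)\le3\,\bar p(B\mid z)$ for all $z$ and $B$.
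\end{enumerate}
\end{thm}

To interpret the theorem, consider any statistical task, that is, any rule assigning a set of unacceptable outputs to each population. If $p$ fails with probability at most $\beta$, then the mechanism in part (2) fails with probability at most $e^\epsilon\beta+5\delta$. Hence, parts (1) and (2) show that for fixed $\epsilon\le1$, designing for $(\epsilon,\delta,\cQ)$-PML and designing for $\delta$-stability are the same problem up to these losses. At $\delta=0$, the mechanism $p'$ ignores its input, and we recover the no-free-lunch phenomenon. Part (3) is a one-way implication, which we use to prove lower bounds on $\epsilon$.

\section{The Price of Global Features}\label{sec:price}

We now use the Euclidean viewpoint to determine what can be disclosed. We first build a mechanism that realizes the local/global dichotomy without knowing the prior, and then show that its cost cannot be improved. The proofs are given in Appendix~\ref{app:price}.

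\subsection{How to Disclose Global Features?}\label{ssec:curator}

Suppose the database has $N$ entries. A \emph{query} is a pair $(f,h)$, where $f$ is a feature of $m\le N/8$ entries with a countable range, and $5\le h\le N/32$. With this query, the analyst claims that $f$ has entropy at most $e^{-h}$ on an i.i.d.\ sample from the population, and asks for its typical value. The \emph{price} of the query is $1/h$. The claim may be false. For instance, $f$ may simply return somebody's record, and privacy must hold regardless.

Fix a query and a database $x$, and put $\eta=e^{-h}$. For $S\subseteq[N]$, let $\pi_S$ be the distribution of $f$ evaluated on the first $m$ entries indexed by $S$. If $|S|<m$, let $\pi_S$ be a fixed point mass. Write $\E_{R\subseteq S}$ for the average over a uniformly random subset of $S$. For a set $B$ of values of $f$, define
\begin{equation}\label{eq:score}
  F_B(S)=\eta+\E_{R\subseteq S}\,\pi_R(B^c),\qquad
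  G_B(S)=\E_{R\subseteq S}\,\frac1{F_B(R)},\qquad
  s_B(S)=\log\frac{G_B(S)}{G_{B^c}(S)} .
\end{equation}
The \emph{score} $s_B(S)$ measures how strongly the entries in $S$ support the claim that $f$ lies in $B$. A single average over subsamples would not suffice, because inserting one unusual entry can raise $\log F_B$ by almost $h$. The second, harmonic average removes this effect. We abbreviate $s_B=s_B([N])$ and $s_B^i=s_B([N]\setminus\{i\})$.

\begin{lem}\label{lem:score}
For every query $(f,h)$, the score has the following properties.
\begin{enumerate}
  \item $s_{B^c}(S)=-s_B(S)$, and $s_B(S)\le s_{B'}(S)$ whenever $B\subseteq B'$. In particular, at most one value $v$ has $s_{\{v\}}(S)>0$.
  \item On every database, $|s_B-s_B^i|\le\log3$ for all $i$, and $\sum_i(s_B-s_B^i)^2\le36h$.
  \item Suppose the entries are i.i.d.\ and $\Prob(f(D_1,\dots,D_m)\notin B)\le e^{-h}$. Then $\Prob(s_B<h/2)\le3e^{-h/4}$.
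\end{enumerate}
\end{lem}

Let $\theta(s)$ equal $0$ for $s\le h/4$, equal $\pi/2$ for $s\ge h/2$, and be linear in between. The \emph{curator} replies to the query with the value $v$ with probability $\sin^2\theta(s_{\{v\}})$, and with the refusal symbol $\bot$ otherwise. This is well defined by Lemma~\ref{lem:score}(1). Every query is answered on the same database, using fresh randomness. After the last query, the curator flattens the transcript, which requires only the product of the probabilities of its own replies.

To cover correlated data, let the \emph{Poincar\'e constant} $\kappa(Q)$ be the smallest $\kappa$ such that
\[
  \Var_Q(g)\le\kappa\sum_i\E_Q\Var_Q(g\mid D_{-i})\qquad\text{for all }g\colon\cD^N\to\mathbb R,
\]
where $D_{-i}$ is the database without its $i$-th entry. The Efron--Stein inequality states that $\kappa(Q)\le1$ for every product prior \citep[Thm.~3.1]{blm}. The constant also stays bounded under Dobrushin's weak dependence condition \citep{wu}.

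\begin{thm}[Disclosing global features]\label{thm:curator}
Suppose an analyst chooses queries $(f_1,h_1),(f_2,h_2),\dots$ adaptively, subject to $\sum_j1/h_j\le\Gamma$ for every sequence of replies.
\begin{enumerate}
  \item For every prior $Q$ with full support and every $\epsilon\in(0,1]$, the flattened transcript satisfies $(\epsilon,\delta)$-PML under $Q$ with
  \[
    \delta=\frac{240\sqrt{\kappa(Q)\,\Gamma}}{\epsilon} .
  \]
  \item Suppose the entries are i.i.d.\ from any population. With probability at least $1-160\sqrt\Gamma$, every query whose feature $f_j$ has min-entropy at most $e^{-h_j}$ on a fresh sample from this population is answered with the most likely value of $f_j$.
\end{enumerate}
\end{thm}

The curator never has to decide which queries are global, and the guarantees do not depend on the ranges of the features. The theorem only assumes that the analyst stays within the budget, which the curator can enforce without looking at the data.

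\subsection{What Is the Optimal Price?}\label{ssec:optimal}

To ask whether a different mechanism could do better, we describe utility without referring to any particular feature. Suppose each entry has $k$ attributes, so that $\cD=\cA^k$ and the database has $k$ columns. A \emph{question} about column $j$ consists of a set $\cM_j$ of populations on $\cA$, a function $\tau_j\colon\cM_j\to\mathbb R$, and a tolerance $r_j\ge0$. It is a \emph{yes/no question} if $\tau_j$ takes values in $\{0,1\}$ and $r_j=0$. It is \emph{nontrivial} if $|\tau_j(P)-\tau_j(P')|>2r_j$ for some $P,P'\in\cM_j$.

\begin{defi}\label{def:answer}
A mechanism \emph{answers} the questions with tolerances $r_1,\dots,r_k$ if for each $j$ there is a function $a_j$ of its output such that
\[
  \Prob\big(|a_j(Y)-\tau_j(P)|>r_j\big)\le\tfrac1{10}
\]
whenever column $j$ is i.i.d.\ from some $P\in\cM_j$ and the other columns are fixed arbitrarily.
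\end{defi}

The smallest error probability for question $j$ with $n$ samples and \emph{no privacy constraint} is
\[
  \beta_j(n)=\inf_f\sup_{P\in\cM_j}\Prob\big(|f(A_1,\dots,A_n)-\tau_j(P)|>r_j\big),
\]
where $A_1,\dots,A_n$ are i.i.d.\ from $P$ and $f$ ranges over randomized estimators. We set
\begin{equation}\label{eq:Gamma}
  h_j(n)=\min\Big\{n,\ \log\frac1{\beta_j(n)}\Big\},\qquad\qquad \Gamma(n)=\sum_{j=1}^k\frac1{h_j(n)} .
\end{equation}
For a yes/no question with small $\beta_j(n)$, this error probability is essentially the least worst-case entropy of a feature whose typical value is the right answer. Thus, $\Gamma(n)$ is the total price of the cheapest features that answer the questions.

\begin{thm}[Achievability]\label{thm:upper}
Suppose $h_j(n)\ge18$ for all $j$.
\begin{enumerate}
  \item There is a mechanism on $32n$ entries that answers the questions with tolerances $3r_j$ and satisfies $\big(\epsilon,\,350\sqrt{\Gamma(n)}/\epsilon,\,\cQ\big)$-PML for all $\epsilon\in(0,1]$.
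  \item If all the questions are yes/no questions, there is a mechanism on $32n$ entries that answers them and satisfies $\big((330\,\Gamma(n)+2)/\delta,\,\delta,\,\cQ\big)$-PML for all $\delta\in(0,1)$.
\end{enumerate}
\end{thm}

\begin{thm}[Converse]\label{thm:lower}
Suppose a mechanism on $n$ entries answers $k$ nontrivial questions with tolerances $r_j$ and satisfies $(\epsilon,\delta,\cQ)$-PML.
\begin{enumerate}
  \item If $\epsilon\le1$ and $\delta\le\frac1{100}$, then $\Gamma(16n)\le(1080\,\delta)^2$.
  \item If $\delta\le\frac12$, then $\Gamma(16n)\le252^2\,(\epsilon+2)$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:lower} can be read as a converse to the local/global dichotomy. Whatever a private mechanism does internally, each question it answers must admit an estimator that is exponentially reliable, and the prices of these estimators must fit in the budget. Disclosing suitable global features is therefore an optimal strategy, up to constants. The theorem also shows that $\delta$ cannot be negligible. Since $h_j(16n)\le16n$, a single nontrivial question forces $\delta\ge1/(4320\sqrt n)$ when $\epsilon\le1$.

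The proof has three steps. Theorem~\ref{thm:euclid} turns the mechanism into a stable one. A separation argument then divides the squared stability parameter among the columns. Finally, the following lemma converts stability into an error exponent. It states that averaging over half-samples upgrades a bound of Efron--Stein type to a Gaussian tail.

\begin{lem}\label{lem:bag}
Let $\psi,\psi_1,\dots,\psi_m\colon\cA^m\to\mathbb R$, where $\psi_i$ does not depend on coordinate $i$. Suppose $\sum_i(\psi-\psi_i)^2\le\sigma^2$ everywhere, with $\sigma>0$. For $w\in\cA^{2m}$, let $\bar\psi(w)$ be the average of $\psi(w_{i_1},\dots,w_{i_m})$ over all tuples of distinct indices. Then, for all populations $P,P'$ and all $t>0$,
\[
  P^{2m}\big(\bar\psi\le\E_{P^m}\psi-6\sigma\sqrt t\,\big)\le e^{-t}
  \qquad\text{and}\qquad
  \big|\E_{P^m}\psi-\E_{(P')^m}\psi\big|\le6\sigma\sqrt m .
\]
\end{lem}

\subsection{Threshold Queries and Uniformity Tests}

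For repeated yes/no questions, the two theorems give the sample complexity.

\begin{cor}\label{cor:copies}
Consider a nontrivial yes/no question, and let $n_0(h)$ be the least $n$ for which its non-private error probability satisfies $\beta(n)\le e^{-h}$. Let $\epsilon\in(0,1]$ and $0<\delta\le\frac1{2000}$. The least number of entries with which this question can be answered for each of $k$ columns under $(\epsilon,\delta,\cQ)$-PML is
\[
  \Theta\Big(n_0\big(k/\delta^2\big)+k/\delta^2\Big),
\]
where the implied constants depend only on $\epsilon$.
\end{cor}

\begin{exa}
For each of $k$ binary attributes, we ask whether its frequency in the population is at least $\frac12+\alpha$ or at most $\frac12-\alpha$, where $0<\alpha\le\frac14$. This is a version of the threshold query that \citet{rethinking} answer without noise. If privacy is required only under i.i.d.\ priors for which every attribute falls in one of the two cases, then the noise-free answers satisfy $(\epsilon,\delta)$-PML with $O(\alpha^{-2}\log(k/(\epsilon\delta)))$ entries, by Hoeffding's inequality. Under all product priors, since $n_0(h)=\Theta(h/\alpha^2)$, the number of entries needed is $\Theta(k/(\alpha^2\delta^2))$. Knowledge of the prior is thus worth an exponential improvement in the dependence on both $k$ and $1/\delta$.
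\end{exa}

\begin{exa}\label{ex:unif}
For each of $k$ attributes with $a\ge2$ possible values, we ask whether its distribution is uniform or at total variation distance at least $\alpha\le\frac14$ from uniform. \citet{dgpp} prove that $n_0(h)=\Theta((\sqrt{ah}+h)/\alpha^2)$. Hence, the number of entries needed is
\[
  \Theta\Big(\frac{\sqrt{ak}}{\alpha^2\delta}+\frac k{\alpha^2\delta^2}\Big).
\]
For large alphabets, $k$ tests require only $\sqrt k$ times as much data as one test, whereas the threshold queries required $k$ times as much.
\end{exa}

\section{Other Related Works}

\subsection*{Guarantees for the whole sample.}
Several stability notions ask that the output be nearly independent of the sample once the population is given. They include max-information \citep{maxinfo}, perfect generalization \citep{cummings} and replicability \citep{ilps}. Differential privacy with a parameter of order $1/\sqrt n$ implies a guarantee of this type \citep{maxinfo}. \citet{bun} show that these notions are equivalent to approximate differential privacy up to a near-quadratic loss in sample size, and that the loss is sometimes necessary. Theorem~\ref{thm:euclid} identifies a worst-case condition that matches $(\epsilon,\delta,\cQ)$-PML with only a constant loss. The closest precursor of Definition~\ref{def:stable} is the average leave-one-out KL stability of \citet{fs18}, which is sufficient for small mutual information. We use their argument for Theorem~\ref{thm:upper}(2).

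\subsection*{Replicable testing and composition.}
Rates like that of our first example are known, up to logarithmic factors, for replicable mean estimation \citep{bun,hopkins}. \citet{composition} give a general composition theorem for replicability whose overhead is nearly linear in the number of tasks. Example~\ref{ex:unif} shows that the overhead for a specific family of questions can be much smaller in our setting. \citet{aamand} and \citet{dgkly} analyze replicable versions of several testing problems, using chains of nearby distributions for the lower bounds. The latter authors also combine averaging with the Efron--Stein inequality. They observe that their rates for replicability $\rho$ agree with the non-private rates for error probability $e^{-1/\rho^2}$, and ask whether this is a general phenomenon. For $k=1$, our theorems exhibit the same scaling for PML. Our converse uses priors whose entries are not identically distributed, so it does not give lower bounds for replicability, which is defined for i.i.d.\ data.

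\subsection*{Black-box mechanisms.}
Evaluating an untrusted function on subsamples goes back to \citet{nrs}, and \citet{fs17} apply the idea to adaptively chosen estimators. \citet{linder} and \citet{steinke} use overlapping subsets to obtain differential privacy with less data. The score~\eqref{eq:score} is in the same spirit, but is designed to control the Euclidean norm of the deletion effects.

\subsection*{Analytic tools.}
Flattening is the auxiliary-variable construction familiar from rejection sampling. The integral that gives its expected leakage appears in channel simulation, where bounds sharper than the second part of Lemma~\ref{lem:flat} are known \citep{li,goc}. Inequality~\eqref{eq:poincare} is a version of the isoperimetric inequality of \citet{talagrand}, in the robust form of \citet{kms}, and we prove it by a standard semigroup argument; see \citet{ivv}. Chain rules such as~\eqref{eq:chain} go back to \citet{jayram}. The proof of Lemma~\ref{lem:bag} builds on the entropy and coupling method of \citet{marton}. We include proofs of all of these for completeness.

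\section{Conclusions}

The local/global dichotomy survives when the prior is known only to be a product distribution. The resulting guarantee has a prior-free Euclidean form, a single mechanism realizes it, and the price of a global feature is the reciprocal of the logarithm of its inverse entropy. For nontrivial scalar questions about separate columns, this price is optimal up to constant factors.

Several limitations remain. Our constants are large, and computing the score exactly takes exponential time. We have not determined the optimal dependence on $\epsilon$ as $\epsilon\to0$, nor on $\delta$ when $\Gamma$ is large. In the latter regime, our upper bound covers only non-adaptive yes/no questions. Finally, the converse concerns separate columns, and requires each answer to be correct regardless of the other columns. For overlapping questions, the sum of the prices is only an upper bound, as asking the same question twice shows. Theorem~\ref{thm:euclid} still applies to such families, and evaluating their optimal Euclidean norm is a natural next step.

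\newpage
\appendix

\section{Proofs for Section~\ref{sec:euclid}}\label{app:euclid}

\subsection{Proof of Lemma~\ref{lem:flat}}

Given $x$, the pair $(Y,T)$ has density $\mathbf 1\{t<p(y\mid x)\}$ for $t>0$. Its marginal density is therefore $w(y,t)=\Prob(p(y\mid X)>t)$, and the leakage of an outcome with $w>0$ is $\log(1/w)$. Since $X$ and $X'$ are independent,
\[
  \iint w(1-w)\,dt\,dy=\int\E\big(p(y\mid X)-p(y\mid X')\big)_+\,dy=\E\,\TV\big(p(\cdot\mid X),p(\cdot\mid X')\big).
\]
On the event $\{\ell>\epsilon\}$ we have $1-w>1-e^{-\epsilon}$, which proves the first bound.

For the second bound, fix $y$ with $p_Q(y)>0$ and let $V=p(y\mid X)/p_Q(y)$ with $X\sim Q$. Given $Y=y$, the variable $T/p_Q(y)$ has density $\omega(s)=\Prob(V>s)$. Gibbs' inequality, applied with the probability density $(1+s)^{-2}$, gives
\[
  \E[\ell\mid Y=y]=\int_0^\infty\omega\log\frac1\omega\,ds\le2\int_0^\infty\omega(s)\log(1+s)\,ds\le2\,\E[V\log(1+V)].
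\]
Since $V\log(1+1/V)\le1$, the right side is at most $2\,\E[V\log V]+2$. The average of $\E[V\log V]$ over $y\sim p_Q$ is $I(X;Y)$. \qed

\subsection{Proof of Theorem~\ref{thm:euclid}}

\subsubsection*{Part (1).}
Let $X$ have a product distribution. Let $g,g_1,\dots,g_n$ be real functions such that $g_i$ does not depend on entry $i$. We first show that
\begin{equation}\label{eq:poincare}
  \E|g-\E g|\le\pi\,\E\Big(\sum_i(g-g_i)^2\Big)^{1/2}.
\end{equation}
Put $b=\operatorname{sign}(g-\E g)$. Given $x$ and $\rho\in[0,1]$, draw independent bits $\zeta_i$ of mean $\rho$. Form $\tilde x$ by keeping entry $i$ if $\zeta_i=1$ and resampling it from its marginal otherwise. Let $b_\rho(x)=\E\,b(\tilde x)$, so that $b_1=b$ and $b_0=\E b$. For $0<\rho<1$,
\[
  \frac{d}{d\rho}\,b_\rho(x)=\sum_id_i(x),\qquad d_i(x)=\E[b(\tilde x)\mid\zeta_i=1]-\E[b(\tilde x)\mid\zeta_i=0].
\]
Averaging $d_i(x)$ over the $i$-th entry gives zero, so $\E[g_id_i]=0$. For fixed $x$, the variables $(\zeta_i-\rho)/\sqrt{\rho(1-\rho)}$ are orthonormal, and their inner products with $b(\tilde x)$ are $\sqrt{\rho(1-\rho)}\,d_i(x)$. Bessel's inequality yields $\sum_id_i(x)^2\le1/(\rho(1-\rho))$. Hence, by the Cauchy--Schwarz inequality,
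\[
  \E|g-\E g|=\E[g(b_1-b_0)]=\int_0^1\E\sum_i(g-g_i)\,d_i\;d\rho
  \le\E\Big(\sum_i(g-g_i)^2\Big)^{1/2}\int_0^1\frac{d\rho}{\sqrt{\rho(1-\rho)}},
\]
which is~\eqref{eq:poincare}.

Apply~\eqref{eq:poincare} to $g=p(y\mid\cdot)$ and $g_i=p_i(y\mid\cdot)$, and integrate over $y$. This gives
\[
  \E\,\TV\big(p(\cdot\mid X),p(\cdot\mid X')\big)\le\int\E\,|p(y\mid X)-p_Q(y)|\,dy\le\pi\sigma .
\]
The claim follows from Lemma~\ref{lem:flat}, because $1-e^{-\epsilon}\ge(1-e^{-1})\epsilon$ on $(0,1]$ and $\pi/(1-e^{-1})<5$.

\subsubsection*{Common setup for parts (2) and (3).}
Let $M(y)=\max_xp(y\mid x)$, and discard the outcomes with $M(y)=0$. For any prior $Q$, put $u_Q=p_Q/M\in[0,1]$. The PML guarantee states that
\begin{equation}\label{eq:bad}
  \int_{\{u_Q<e^{-\epsilon}\}}M\,u_Q\,dy\le\delta
\end{equation}
for all $Q\in\cQ$. Every product prior is a limit of priors in $\cQ$, and the inequality defining the domain of integration is strict. By Fatou's lemma, \eqref{eq:bad} therefore holds for all product priors.

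Index the entries of $z\in\cD^{8n}$ by $(i,a)\in[n]\times[8]$. Let $A$ be uniform on $[8]^n$, and let $Q_z$ be the distribution of $(z_{1,A_1},\dots,z_{n,A_n})$. Let $Q_z^{ia}$ be its distribution conditioned on $A_i\ne a$. Both are product priors, and the second does not depend on $z_{i,a}$. Write $u$ and $u^{ia}$ for the corresponding functions $u_Q$, so that $\bar p(y\mid z)=M(y)u(y)$. Since $\Prob(A_i\neq a)=\frac78$,
\begin{equation}\label{eq:ratio}
  u^{ia}\le\tfrac87u,\qquad 1-u^{ia}\le\tfrac87(1-u).
\end{equation}
Fix $y$ with $u(y)>0$, and let $\mu$ be the posterior distribution of $A$ given $y$. It has density at most $1/u$ with respect to the uniform distribution. Moreover, $u^{ia}=\frac87u\,(1-\mu_i(a))$, so that $u-u^{ia}=\frac87u\,(\mu_i(a)-\frac18)$. By~\eqref{eq:level1},
\begin{equation}\label{eq:grad}
  \Big(\sum_{i,a}(u-u^{ia})^2\Big)^{1/2}\le\frac87\,u\sqrt{\log\frac1u}.
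\end{equation}

For a function $\chi\colon[0,1]\to[0,1]$ chosen below, define
\[
  g=M\chi(u),\quad Z=\int g\,dy,\quad p'=\frac gZ,\qquad\qquad
  g^{ia}=M\chi(u^{ia}),\quad Z^{ia}=\int g^{ia}dy,\quad p'_{ia}=\frac{g^{ia}}{Z^{ia}} .
\]
Suppose all the normalizing constants are at least $Z_0>0$, and that for every $z$,
\[
  \int\Big(\sum_{i,a}(g-g^{ia})^2\Big)^{1/2}dy\le J .
\]
Minkowski's inequality gives $\big(\sum_{i,a}(Z-Z^{ia})^2\big)^{1/2}\le J$. Also,
\[
  |p'-p'_{ia}|\le\frac{|g-g^{ia}|+p'\,|Z-Z^{ia}|}{Z_0}.
\]
Taking Euclidean norms and integrating shows that $p'$ is $(2J/Z_0)$-stable.

\subsubsection*{Part (2).}
Take $\chi(u)=\min\{1,(8u-1)_+\}$. This function is $8$-Lipschitz, vanishes for $u\le\frac18$, and equals one for $u\ge\frac14$. Since $e^{-\epsilon}\ge\frac14$, inequality~\eqref{eq:bad} allows us to take $Z_0=1-\delta$.

If $u\ge e^{-\epsilon}$, then~\eqref{eq:ratio} gives $u^{ia}\ge1-\frac87(1-e^{-1})>\frac14$. If $u\le\frac7{64}$, it gives $u^{ia}\le\frac18$. In both cases $g=g^{ia}$ for all $(i,a)$. On the remaining outcomes, \eqref{eq:grad} and~\eqref{eq:bad} yield
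\[
  \int\Big(\sum_{i,a}(g-g^{ia})^2\Big)^{1/2}dy\le\frac{64}7\sqrt{\log\frac{64}7}\int_{\{u<e^{-\epsilon}\}}Mu\,dy\le14\delta .
\]
Thus $2J/Z_0\le28\delta/(1-\delta)\le30\delta$.

Finally, $\chi(u)\le e^\epsilon u$ when $u\ge e^{-\epsilon}$, and $\chi(u)\le4u$ always. Hence
\[
  (1-\delta)\,p'(B\mid z)\le\int_Bg\,dy\le e^\epsilon\,\bar p(B\mid z)+4\delta,
\]
which gives the stated bound because $p'(B\mid z)\le1$.

\subsubsection*{Part (3).}
Take $\chi(u)=(u-\frac13e^{-\epsilon})_+$, which is $1$-Lipschitz. We have $\chi(u)\ge\frac23u$ for $u\ge e^{-\epsilon}$, so~\eqref{eq:bad} allows us to take $Z_0=\frac13$. By~\eqref{eq:ratio}, $g$ and all the $g^{ia}$ vanish unless $u>\frac7{24}e^{-\epsilon}$, in which case $\log(1/u)\le\epsilon+2$. Since $\int Mu\,dy=1$, inequality~\eqref{eq:grad} allows us to take $J=\frac87\sqrt{\epsilon+2}$. Thus $2J/Z_0\le7\sqrt{\epsilon+2}$. Lastly, $\chi(u)\le u$ implies $p'\le3\bar p$. \qed

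\section{Proofs for Section~\ref{sec:price}}\label{app:price}

\subsection{Proof of Lemma~\ref{lem:score}}

(1) The identity $s_{B^c}(S)=-s_B(S)$ is immediate. Enlarging $B$ decreases $F_B$ and increases $F_{B^c}$, so it increases the score. For $v\ne v'$, we get $s_{\{v'\}}(S)\le s_{\{v\}^c}(S)=-s_{\{v\}}(S)$.

(2) Write $F=F_B$, $G=G_B([N])$ and $G^i=G_B([N]\setminus\{i\})$. Consider the distribution $\mu(R)=2^{-N}/(F(R)\,G)$ on subsets of $[N]$, and let $q_i=\mu(i\notin R)$. Then $G^i/G=2q_i$.

If $i\notin R$, a uniform subset of $R\cup\{i\}$ omits $i$ with probability $\frac12$, so $F(R\cup\{i\})\ge\frac12F(R)$. Thus $\mu(R\cup\{i\})\le2\mu(R)$, and $2q_i\in[\frac23,2]$. The same holds with $B^c$ in place of $B$, which gives $|s_B-s^i_B|\le\log3$.

Since $\eta\le F\le1+\eta$, the density of $\mu$ with respect to the uniform distribution is at most $(1+\eta)/\eta\le e^{2h}$. By~\eqref{eq:level1} with $g=2$, we have $\sum_i(2q_i-1)^2\le4h$. As $|\log t|\le\frac32|t-1|$ for $t\ge\frac23$, it follows that
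\[
  \sum_i(\log G-\log G^i)^2\le9h .
\]
Combining this with the same bound for $B^c$ by the triangle inequality gives $\sum_i(s_B-s_B^i)^2\le36h$.

(3) Let $W=\E_{R\subseteq[N]}F_B(R)$. Jensen's inequality gives $G_B([N])\ge1/W$. For every $R$, the product $F_B(R)F_{B^c}(R)$ has the form $(\eta+c)(\eta+1-c)$ with $c\in[0,1]$, so it is at least $\eta$. Hence $G_{B^c}([N])\le W/\eta$, and
\[
  s_B\ge\log(\eta/W^2).
\]
A uniform subset of a uniform subset of $[N]$ contains each index independently with probability $\frac14$. By the Chernoff bound, it has fewer than $m\le N/8$ elements with probability at most $e^{-N/32}\le\eta$. Otherwise, its first $m$ entries form an i.i.d.\ sample. Therefore $\E W\le3\eta$. The event $s_B<h/2$ requires $W>\eta^{3/4}$, which by Markov's inequality has probability at most $3\eta^{1/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:curator}}

We may assume that the analyst is deterministic. Otherwise, her coins are independent of $X$, and we condition on them and regard them as part of the output. The number of rounds is at most $\Gamma N/32$, and we pad the transcript to a fixed length with constant replies. Let $p(\cdot\mid x)$ be the distribution of the transcript before flattening. Let $p_i(\cdot\mid x)$ be its distribution when the curator uses the scores $s^i$ in place of $s$. Then $p_i$ does not depend on entry $i$.

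\subsubsection*{One reply.}
Fix $x$ and a query $(f,h)$, and let $a$ and $a_i$ be the distributions of the reply under the scores $s$ and $s^i$. If a value $v$ has positive probability under $a$ or under some $a_i$, then $s_{\{v\}}>h/4-\log3>0$ by Lemma~\ref{lem:score}(2). At most one value has this property. If there is none, then $a=a_i$ for all $i$. Otherwise, all these distributions are supported on $\{v,\bot\}$, and their square roots have the form $(\sin\theta,\cos\theta)$. Since $\theta$ is $(2\pi/h)$-Lipschitz,
\begin{equation}\label{eq:one}
  \sum_i\dH^2(a,a_i)\le\sum_i\big(\theta(s_{\{v\}})-\theta(s^i_{\{v\}})\big)^2\le\frac{144\pi^2}h .
\end{equation}

\subsubsection*{A chain rule.}
Let $\alpha$ and $\gamma$ be distributions of a finite sequence of discrete variables. Let $\alpha_j$ and $\gamma_j$ be the conditional distributions of the $j$-th variable given the earlier ones. We claim that
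\begin{equation}\label{eq:chain}
  \Delta(\alpha,\gamma)\le4\,\E_\alpha\sum_j\Delta(\alpha_j,\gamma_j).
\end{equation}
Let $t_j$ be the likelihood ratio of $\gamma$ to $\alpha$ on the first $j$ variables, and let $\varphi(t)=2t/(1+t)$. Initially $\varphi(t_0)=1$, and after the last step $\E_\alpha\varphi(t_j)=1-\frac12\Delta(\alpha,\gamma)$. Given a past with $t_{j-1}=t>0$, the expected decrease of $\varphi$ in step $j$ is
\[
  \frac{2t}{1+t}-\sum\frac{2t\,\alpha_j\gamma_j}{\alpha_j+t\gamma_j}
  =\frac{2t^2}{(1+t)^2}\sum\frac{(\alpha_j-\gamma_j)^2}{\alpha_j+t\gamma_j}\le2\Delta(\alpha_j,\gamma_j),
\]
where the sums run over the values of the $j$-th variable. The equality follows from the identity $(1+t)^2bc=(tb+c)(b+tc)-t(b-c)^2$. The inequality follows from $b+tc\ge\min\{1,t\}(b+c)$. If $t_{j-1}=0$, there is no decrease. Summing over $j$ proves~\eqref{eq:chain}.

\subsubsection*{Privacy.}
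Apply~\eqref{eq:chain} with $\alpha=p(\cdot\mid x)$ and $\gamma=p_i(\cdot\mid x)$. The expectation is under the same distribution for all $i$, so we can sum over $i$ inside it. By~\eqref{eq:div} and~\eqref{eq:one},
\[
  \sum_i\dH^2\big(p(\cdot\mid x),p_i(\cdot\mid x)\big)\le8\cdot144\pi^2\,\Gamma\qquad\text{for every }x .
\]
For each transcript $y$, apply the definition of $\kappa(Q)$ to $g=\sqrt{p(y\mid\cdot)}$. Note that $\E\Var(g\mid D_{-i})\le\E(g-g_i)^2$ for $g_i=\sqrt{p_i(y\mid\cdot)}$. With $X,X'\sim Q$ independent, we obtain
\[
  \E\,\dH^2\big(p(\cdot\mid X),p(\cdot\mid X')\big)=2\sum_y\Var_Q\sqrt{p(y\mid X)}\le2304\pi^2\kappa(Q)\,\Gamma .
\]
Therefore,
\begin{equation}\label{eq:tv}
  \E\,\TV\big(p(\cdot\mid X),p(\cdot\mid X')\big)\le48\pi\sqrt{\kappa(Q)\,\Gamma}.
\end{equation}
Part (1) follows from Lemma~\ref{lem:flat}, since $48\pi/(1-e^{-1})<240$.

\subsubsection*{Utility.}
We may assume that $\Gamma\le1$. Call a query \emph{valid} if its feature has min-entropy at most $e^{-h}$ under the population. Call a pair $(x,y)$ \emph{bad} if, for some valid query asked in the transcript $y$, the most likely value of its feature has score below $h/2$ on the database $x$. If $(X,Y)$ is not bad, then every valid query is answered with its most likely value.

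Let $Y'$ be a transcript produced from an independent copy $X'$ of $X$. The queries in $Y'$ are independent of $X$. By Lemma~\ref{lem:score}(3) and the inequality $3e^{-h/4}\le5/h$, the pair $(X,Y')$ is bad with probability at most $5\Gamma$. Inequality~\eqref{eq:tv} holds with $\kappa\le1$ for every product prior, so the distributions of $(X,Y)$ and $(X,Y')$ are within $48\pi\sqrt\Gamma$ in total variation. Finally, $5\Gamma+48\pi\sqrt\Gamma\le160\sqrt\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $N=32n$ and $h_j=0.99\,h_j(n)$, so that $17.8\le h_j\le N/32$. Choose an estimator $f_j$ for question $j$ that uses $n$ values from column $j$ and has error probability at most $e^{-h_j}$ throughout $\cM_j$. The scores of any function of $f_j$ depend only on column $j$. Hence, Lemma~\ref{lem:score}(3) applies whenever that column is i.i.d., whatever the other columns contain.

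(1) Suppose first that $r_j=0$. We may take the range of $f_j$ to be countable, since only atoms of its finitely many output distributions can be correct with positive probability. We submit $(f_j,h_j)$ to the curator. By Lemma~\ref{lem:score}(3), the reply is $\tau_j(P)$ with probability at least $1-3e^{-h_j/4}$.

If $r_j>0$, we partition $\mathbb R$ into half-open intervals of length $4r_j$ in two ways, offset from each other by $2r_j$. For each partition, we submit the feature ``the interval containing $f_j$'' with parameter $h_j$. Fix $P\in\cM_j$ and let $I=[\tau_j(P)-r_j,\tau_j(P)+r_j]$. For each partition, let $B$ be the set of its intervals that meet $I$. For one of the two partitions, $B$ is a singleton. With probability at least $1-6e^{-h_j/4}\ge0.9$, both sets $B$ have score at least $h_j/2$. In that case, at least one reply is not $\bot$, and by Lemma~\ref{lem:score}(1) every reply other than $\bot$ meets $I$. The midpoint of any such reply is within $3r_j$ of $\tau_j(P)$.

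The total price is at most $2\Gamma(n)/0.99$. The privacy guarantee follows from Theorem~\ref{thm:curator}(1), since $240\sqrt{2/0.99}<350$.

(2) We may take each $f_j$ to be binary. Let $\ell_j=6s_{\{1\}}/h_j$, where $s$ is the score of $(f_j,h_j)$. Independently for each $j$, output a bit with log-odds $\ell_j$. By parts (1) and (3) of Lemma~\ref{lem:score}, this bit is wrong with probability at most $3e^{-h_j/4}+e^{-3}<0.1$.

Let $p$ be this mechanism, and let $p_i$ be the same mechanism with the scores $s^i$. The relative entropy between two bits with log-odds $b$ and $c$ is at most $(b-c)^2/8$. By Lemma~\ref{lem:score}(2), for every $x$,
\[
  \sum_i\KL\big(p(\cdot\mid x)\Vert p_i(\cdot\mid x)\big)\le\sum_j\frac18\cdot\frac{36}{h_j^2}\cdot36h_j=\sum_j\frac{162}{h_j}.
\]
Under a product prior, the chain rule and the independence of the entries give
\[
  I(X;Y)\le\sum_iI(D_i;Y\mid D_{-i})\le\sum_i\E\,\KL\big(p(\cdot\mid X)\Vert p_i(\cdot\mid X)\big)\le165\,\Gamma(n).
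\]
By Lemma~\ref{lem:flat}, the flattening of $p$ has expected leakage at most $330\,\Gamma(n)+2$. The leakage is nonnegative, so Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:bag}}

For a permutation $\rho$ of $[m]$, write $z_\rho=(z_{\rho(1)},\dots,z_{\rho(m)})$. Replace $\psi(z)$ by $\E_\rho\,\psi(z_\rho)$ and $\psi_i(z)$ by $\E_\rho\,\psi_{\rho^{-1}(i)}(z_\rho)$, where $\rho$ is uniform. This changes neither $\bar\psi$ nor the expectations in the statement. It preserves the hypotheses, by convexity of the Euclidean norm. After this replacement, $\psi$ is symmetric, and the functions $b_i=\psi-\psi_i$ satisfy $b_i(z_\rho)=b_{\rho(i)}(z)$.

Let $\mu$ be an exchangeable distribution on $\cA^m$. For $0\le i\le m$, let $\nu_i$ be the distribution whose first $i$ coordinates follow $\mu$ and whose other coordinates are drawn independently from $P$. Thus $\nu_0=P^m$ and $\nu_m=\mu$. The distributions $\nu_i$ and $\nu_{i-1}$ agree once coordinate $i$ is removed, so $\psi_i$ has the same mean under both. By the Cauchy--Schwarz inequality,
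\[
  |\E_{\nu_i}\psi-\E_{\nu_{i-1}}\psi|=\Big|\sum_zb_i(z)\big(\nu_i(z)-\nu_{i-1}(z)\big)\Big|
  \le\sqrt{\E_{\nu_i}b_i^2+\E_{\nu_{i-1}}b_i^2}\;\sqrt{\Delta(\nu_i,\nu_{i-1})}.
\]
The distribution $\nu_i$ is invariant under permutations of the first $i$ coordinates, so $\E_{\nu_i}b_i^2\le\sigma^2/i$. Likewise, $\nu_{i-1}$ is invariant under permutations of the last $m-i+1$ coordinates, so $\E_{\nu_{i-1}}b_i^2\le\sigma^2/(m-i+1)$. Summing over $i$ and using $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, we obtain
\begin{equation}\label{eq:hybrid}
  |\E_\mu\psi-\E_{P^m}\psi|\le4\sigma\sqrt{m\,\max_i\Delta(\nu_i,\nu_{i-1})}.
\end{equation}
The second claim follows by taking $\mu=(P')^m$, since $\Delta\le2$ and $4\sqrt2<6$.

For the first claim, suppose the event $E=\{\bar\psi\le\E_{P^m}\psi-6\sigma\sqrt t\}$ has probability greater than $e^{-t}$. Let $(W_1,\dots,W_{2m})$ have the distribution $P^{2m}$ conditioned on $E$. It is exchangeable, because $E$ is symmetric. Let $\mu$ be the distribution of its first $m$ coordinates. With $H$ denoting Shannon entropy, put
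\[
  c_i=\E\,\KL\big(P_{W_i\mid W_1,\dots,W_{i-1}}\Vert P\big)=\E\log\frac1{P(W_i)}-H(W_i\mid W_1,\dots,W_{i-1}).
\]
These numbers are nonnegative. They are nondecreasing in $i$, by exchangeability and because conditioning reduces entropy. Their sum over $i\le2m$ is $\log(1/P^{2m}(E))<t$. Hence $c_i\le t/m$ for every $i\le m$.

Since $\KL(\nu_i\Vert\nu_{i-1})=c_i$, inequality~\eqref{eq:div} gives $\Delta(\nu_i,\nu_{i-1})\le2t/m$. By exchangeability and~\eqref{eq:hybrid},
\[
  \E\,\bar\psi(W_1,\dots,W_{2m})=\E_\mu\psi\ge\E_{P^m}\psi-4\sqrt2\,\sigma\sqrt t .
\]
This contradicts the definition of $E$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\sigma=30\delta$ in case (1) and $\sigma=7\sqrt{\epsilon+2}$ in case (2). It suffices to prove that $\Gamma(16n)\le(36\sigma)^2$. Put $m=8n$.

\subsubsection*{Step 1: A stable mechanism.}
Regard the $nk$ cells of the database as separate entries. A prior with independent cells also has independent rows, so the PML guarantee holds in this view too. By Theorem~\ref{thm:euclid}, there is a $\sigma$-stable mechanism $p'$ on tables with $k$ columns of $m$ cells each. Denote its comparison mechanisms by $p'_{ij}$, for $i\in[m]$ and $j\in[k]$.

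Suppose column $j$ is i.i.d.\ from $P\in\cM_j$ and the other columns are fixed. In the subsample used by $\bar p$, column $j$ is i.i.d.\ from $P$ and independent of the other columns. Thus, $\bar p$ gives a wrong answer to question $j$ with probability at most $\frac1{10}$. It follows that $p'$ does so with probability at most $\frac e{10}+5\delta<\frac13$ in case (1), and at most $\frac3{10}<\frac13$ in case (2).

For a table $z$, let
\[
  \sigma_j(z)=\int\Big(\sum_{i=1}^m\big(p'(y\mid z)-p'_{ij}(y\mid z)\big)^2\Big)^{1/2}dy .
\]
Minkowski's inequality and the stability of $p'$ give
\begin{equation}\label{eq:pyth}
  \sum_j\sigma_j(z)^2\le\sigma^2\qquad\text{for every }z .
\end{equation}

\subsubsection*{Step 2: Dividing the budget among the columns.}
A \emph{solver} for question $j$ consists of a mechanism on $\cA^m$, comparison mechanisms for it, and an answer function that is within $r_j$ of $\tau_j(P)$ with probability at least $\frac23$ for every $P\in\cM_j$. Its \emph{profile} is the vector, indexed by $w\in\cA^m$, of the integrals in Definition~\ref{def:stable}. By Step 1, fixing the other columns of $p'$ in any way gives a solver, whose profile is the corresponding restriction of $\sigma_j$.

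Let $\sigma_j^*$ be the infimum, over all solvers, of the largest coordinate of the profile. The set of profiles is convex, since we can run one of two solvers at random and reveal the choice. It is disjoint from the open convex set of vectors whose coordinates are all below $\sigma^*_j$. A separating hyperplane has a nonnegative normal vector, because the latter set is unbounded below in every coordinate. Normalizing this vector yields a distribution $\xi_j$ on $\cA^m$ under which every profile has mean at least $\sigma_j^*$.

Let $Z$ be a random table whose columns are independent, with distributions $\xi_1,\dots,\xi_k$. Conditioning on all columns except the $j$-th shows that $\E\,\sigma_j(Z)\ge\sigma_j^*$. By~\eqref{eq:pyth},
\begin{equation}\label{eq:sum}
  \sum_j(\sigma_j^*)^2\le\E\sum_j\sigma_j(Z)^2\le\sigma^2 .
\end{equation}

\subsubsection*{Step 3: From stability to an error exponent.}
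Take a solver for question $j$ whose profile is bounded by some $s>0$. Fix $P\in\cM_j$, and let $\psi(w)$ be the probability that its answer on input $w$ lies in $I=[\tau_j(P)-r_j,\tau_j(P)+r_j]$. Define $\psi_i$ in the same way from the comparison mechanisms. Then $\E_{P^m}\psi\ge\frac23$, and Minkowski's inequality gives $\sum_i(\psi-\psi_i)^2\le s^2$.

Consider the following estimator, which does not depend on $P$. Given $2m=16n$ samples, compute the distribution of the solver's answer on a uniformly random ordered subsample of size $m$, and output a median of this distribution. The output lies in $I$ whenever $\bar\psi>\frac12$. By Lemma~\ref{lem:bag} with $t=(36s)^{-2}$, this fails with probability at most $e^{-t}$. Hence
\[
  \log\frac1{\beta_j(16n)}\ge\frac1{(36s)^2}.
\]
Since the question is nontrivial, we can also choose $P,P'\in\cM_j$ whose intervals are disjoint. Then $\E_{P^m}\psi-\E_{(P')^m}\psi\ge\frac13$, and the second bound in Lemma~\ref{lem:bag} gives $16n\ge m\ge(18s)^{-2}$. Together, these show that $1/h_j(16n)\le(36s)^2$. Letting $s$ decrease to $\sigma_j^*$ and summing over $j$, we conclude from~\eqref{eq:sum} that $\Gamma(16n)\le(36\sigma)^2$. \qed

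\subsection{Proof of Corollary~\ref{cor:copies}}

A majority vote over $2l+1$ independent runs turns an error probability $\beta$ into at most $(4\beta)^{l+1}$. Since $4e^{-h}\le e^{-h/2}$ for $h\ge3$, we have
\begin{equation}\label{eq:vote}
  n_0(Kh)=O\big(K\,n_0(h)\big)\qquad\text{for all }K\ge1\text{ and }h\ge3 .
\end{equation}

For the upper bound, let $h=350^2k/(\epsilon\delta)^2$ and $n=\max\{n_0(h),\lceil h\rceil\}$. Then $\Gamma(n)\le k/h$, and Theorem~\ref{thm:upper}(1) gives a suitable mechanism on $32n$ entries.

For the lower bound, suppose $n$ entries suffice, and let $h=k/(1080\,\delta)^2\ge3$. Theorem~\ref{thm:lower}(1) gives $h_j(16n)\ge h$, so $16n\ge\max\{n_0(h),h\}$. In both cases, \eqref{eq:vote} allows us to replace $h$ by $k/\delta^2$ at the cost of a constant factor. \qed

\end{document}
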